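# Optimal Rates for TD-Learning on Markov Reward Processes with Hidden States

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Temporal Difference (TD) learning when the rewards are modulated by a hidden Markov chain that is independent of the observed chain. Amiri and Magnússon proved that TD learning with deterministic step-sizes converges almost surely in this model, but gave no rate. We determine how much the hidden chain slows learning. Let $\Gamma$ be the effective horizon, $\mu$ and $t$ the smallest stationary probability and largest expected hitting time of the observed chain, and $\tau$ the mixing time of the hidden chain. With step-sizes based on visit counts, the last iterate reaches sup-norm error $\varepsilon\Gamma$ after $\tilde O\big((\Gamma/\mu+\min\{\tau/\mu,\tau+t\})/\varepsilon^2+t\big)$ transitions. No estimator can avoid the term containing $\tau$, and the whole bound is minimax optimal up to logarithms whenever $t+\tau\ge\Gamma/\mu$. We also show that deterministic step-sizes in $[0,1/2]$ cannot attain this rate: on an explicit class, every such sequence loses a factor of order $\sqrt\Gamma/\log\Gamma$ in mean squared error.**

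## I. Introduction

Reinforcement learning relies on estimating long-term reward from experience, and Temporal Difference (TD) learning [2] is the standard method for doing so. Its classical theory assumes that the observed state determines the law of the reward. In practice, rewards often depend on conditions that the learner cannot see, such as the quality of a communication channel. These conditions persist over time, so the reward noise is correlated.

Amiri and Magnússon [1] model this by a hidden Markov chain that affects the rewards and evolves independently of the observed chain. Their main theorem shows that TD learning on the observed states converges almost surely, and identifies the limit. Convergence under hidden or non-Markovian dynamics is also studied in [3], [4], and the follow-up [5] lets the hidden chain affect the transitions. These results are asymptotic.

Two lines of work give rates. The bounds for Markovian linear stochastic approximation in [6], [7] can be applied to the joint chain. They control the Euclidean error, with constants or burn-in times that depend on the joint mixing time and on the conditioning of the mean update. Sharp sup-norm bounds are known for fully observed models. Synchronous TD learning is minimax optimal up to logarithms [8], at every accuracy [9]. The closest result is due to Peng [10]. In the notation of the abstract, it shows that $\tilde O(\Gamma/(\mu\varepsilon^2)+t)$ transitions of one trajectory suffice for $\varepsilon\le1/\Gamma$, with $t$ measured in the reversed chain. It also gives lower bounds showing that deterministic step-sizes are nearly optimal there.

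All of these sharp bounds use that the TD error at the true value is a martingale difference. A hidden chain destroys this property. They therefore do not say what the hidden chain costs, or whether TD learning handles it optimally.

This paper answers both questions. We strengthen the theorem of [1] to a finite-time bound for two step-size rules, and we prove that the dependence of the better rule on the hidden mixing time is optimal. We then show that, in contrast to the fully observed case, deterministic step-sizes are polynomially suboptimal.

The main tool is an exponential potential that telescopes along the trajectory. Quadratic potentials with a similar cancellation appear in [11]. Our variance calculation adapts the Bellman variance identity used in [12], and step-sizes of the form horizon over visit count appear in [13]. The view of the propagation matrices as a particle moving backward in time, and the use of its lifetime to bound the initial error, appear in [10].

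Section II collects background, Section III describes the model, and Section IV states the results. Sections V–VII contain the proofs, and Section VIII concludes.

### A. Notation

Vectors and matrices are bold, $\mathbf e_o$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. Vector inequalities hold entrywise. The symbol $\|\cdot\|$ denotes the sup-norm and its induced matrix norm. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\tilde O$ hides logarithmic factors.

## II. Preliminaries

### A. Markov Chains

Let $(O_k)$ be a finite irreducible Markov chain with invariant distribution $\pi$. Define
$$\sigma_y=\min\{k\ge1:O_k=y\},\qquad N_k(o)=|\{0\le j\le k:O_j=o\}|.$$
Recall that $\mathbf E_x\sigma_x=1/\pi(x)$ [14]. We need the following standard estimates.

*Lemma 1:* Suppose that $\mathbf E_x\sigma_y\le t$ for all $x,y$, where $t$ is an integer. For $0\le\eta\le1/(2t)$, integers $s\ge t$ and $m\ge1$, and any initial state,
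$$\mathbf E_xe^{\eta\sigma_y}\le1+2\eta\,\mathbf E_x\sigma_y\le2,\tag{1}$$
$$\mathbf E_xe^{-\min\{\sigma_x,s\}/s}\le e^{-1/(4s\pi(x))},\tag{2}$$
$$\mathbf{Pr}\big[N_m(o)<\pi(o)m/4\ \text{ or }\ N_{2m}(o)>16\pi(o)m\big]\le4e^{-m/(4t)}.\tag{3}$$

*Proof:* Let $\sigma=\min\{\sigma_y,N\}$ and $\phi=\max_x\mathbf E_xe^{\eta\sigma}$. We have $e^{\eta\sigma}-1\le\eta\sum_{0\le i<\sigma}e^{\eta(\sigma-i)}$. The Markov property at time $i$ gives $\mathbf E_xe^{\eta\sigma}\le1+\eta\phi\,\mathbf E_x\sigma_y$. Hence $\phi\le2$, and letting $N\to\infty$ proves (1).

Next,
$$1/\pi(x)\le\mathbf E_x\min\{\sigma_x,s\}+t\,\mathbf{Pr}_x[\sigma_x>s]\le2\,\mathbf E_x\min\{\sigma_x,s\}.$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, this proves (2).

The time of the $i$-th visit to $o$ is an initial wait plus $i-1$ independent return times. For $i=\lceil\pi(o)m/4\rceil$, Markov's inequality and (1) with $\eta=1/(2t)$ show that this time exceeds $m$ with probability at most $2e^{2\eta(i-1)/\pi(o)-\eta m}\le2e^{-m/(4t)}$. For $i=\lfloor16\pi(o)m\rfloor+1$, inequality (2) with $s=t$ shows that it is at most $2m$ with probability at most $e^{2m/t-(i-1)/(4t\pi(o))}\le2e^{-2m/t}$, where we used $t\pi(o)\ge1$. ■

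### B. Two Inequalities

Azuma's inequality states that a martingale with increments bounded by constants $c_i$ ends more than $z(\sum_ic_i^2)^{1/2}$ from its starting value with probability at most $2e^{-z^2/2}$. The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for all distributions $Q,Q'$ and events $A$.

## III. Markov Reward Process with Hidden States

We use the Markov Reward Process (MRP) of [1]. Its state $(O_k,H_k)$ lies in a finite set $\mathcal O\times\mathcal H$, and the learner sees only $O_k$ and $R_k=\mathbf R(O_k,H_k)$. The discount factor is $\gamma\in(0,1)$, and $\Gamma=1/(1-\gamma)$.

*Assumption 1:* The transition law factorizes as $p_{\mathrm O}(o'|o)\,p_{\mathrm H}(h'|h)$.

The initial distribution is arbitrary. After conditioning on $(O_0,H_0)$, the two trajectories are independent.

*Assumption 2:* For some $\mu>0$ and positive integers $t,\tau$:

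a) The observable transition matrix $\mathbf P$ is irreducible, with $\pi(o)\ge\mu$ and $\mathbf E_x\sigma_y\le t$ for all $o,x,y$.

b) $\|p^\tau_{\mathrm H}(\cdot|h)-p^\tau_{\mathrm H}(\cdot|h')\|_{\mathrm{TV}}\le1/2$ for all $h,h'$.

c) All rewards lie in $[0,1]$.

We write $\mathcal M(\mu,t,\tau)$ for this class of MRPs. After an affine rescaling of the rewards, every MRP covered by [1] belongs to such a class. The observable chain may be periodic, and $|\mathcal O|\le1/\mu$.

Let $\boldsymbol\pi_{\mathrm H}$ be the hidden invariant distribution. The target is
$$\mathbf v^*=(\mathbf I-\gamma\mathbf P)^{-1}\mathbf r,\qquad\mathbf r=\mathbf R\boldsymbol\pi_{\mathrm H}.$$
The largest distance in b) is submultiplicative in time [14], so
$$\big|\mathbf E[\mathbf R(o,H_{k+j})\mid H_k]-\mathbf r(o)\big|\le2^{-\lfloor j/\tau\rfloor}.\tag{4}$$

### A. Example: Bursty Traffic on a Slow Channel

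In the channel example of [1], the packet size is observed and the noise level is hidden. Suppose that large packets make up a fraction $\mu\le1/2$ of the traffic and arrive in bursts of mean length $b$. Then we may take $t=\lceil b/\mu\rceil$, while $\tau$ is the coherence time of the channel. The hidden-state term in our bounds is then of order $\tau+\min\{b,\tau\}/\mu$. For short bursts, this can be smaller than $\tau/\mu$ by a factor of order $1/\mu$.

## IV. Algorithm and Main Results

Starting from a fixed $\mathbf v_0\in[0,\Gamma]^{\mathcal O}$, TD learning performs the update
$$\mathbf v_{k+1}=\mathbf v_k+\alpha_k\big(R_k+\gamma\mathbf v_k(O_{k+1})-\mathbf v_k(O_k)\big)\mathbf e_{O_k}.\tag{5}$$
For $\alpha_k\in[0,1]$, the iterates stay in $[0,\Gamma]^{\mathcal O}$. Theorem 1 of [1] states that $\mathbf v_k\to\mathbf v^*$ almost surely if both chains are irreducible and aperiodic and the step-sizes are deterministic with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

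For a parameter $\kappa\ge1$, we consider a *global* rule and a *local* rule:
$$\alpha_k^{\mathrm{glob}}=\min\Big\{\frac12,\frac{2^{11}\kappa\Gamma}{\mu(k+1)}\Big\},\qquad\alpha_k^{\mathrm{loc}}=\min\Big\{\frac12,\frac{2^{11}\kappa\Gamma}{N_k(O_k)}\Big\}.$$
The global rule satisfies the step-size conditions of [1]. The local rule needs no knowledge of $\mu$, $t$ or $\tau$. We have not optimized the numerical constants. Define
$$V_{\mathrm{glob}}=\frac\Gamma\mu+\frac\tau\mu,\qquad V_{\mathrm{loc}}=\frac\Gamma\mu+\min\Big\{\frac\tau\mu,\ \tau+t\Big\}.$$

*Theorem 1:* Consider an MRP in $\mathcal M(\mu,t,\tau)$. Run (5) with either rule, and let $V$ be the corresponding quantity. Let $T\ge1$, $\delta\in(0,1)$ and $L=\log(e/(\mu\delta))$. With probability at least $1-\delta$,
$$\frac{\|\mathbf v_T-\mathbf v^*\|}{\Gamma}\le C\sqrt{\frac{\kappa VL}{T}}+\left(\frac{C\kappa(\kappa+L)(t+\Gamma/\mu)}{T}\right)^{\kappa}.\tag{6}$$

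*Proof:* See Section V. ■

Taking $\delta=T^{-2}$ and applying the Borel–Cantelli lemma gives almost sure convergence at rate $O(\sqrt{\log T/T})$. For any $\varepsilon\in(0,1)$, the right side of (6) is at most $\varepsilon$ once
$$T\ge CL\Big(\frac V{\varepsilon^2}+\frac t\varepsilon\Big)\ \text{ with }\kappa=1,\qquad\text{or}\qquad T\ge C\kappa(\kappa+L)\Big(\frac V{\varepsilon^2}+t\Big)\ \text{ with }\kappa=\log\frac e\varepsilon.\tag{7}$$
The next result applies to all estimators.

*Theorem 2:* Let $\gamma\ge1/2$, $\mu\le1/3$, $t\ge3$, $\varepsilon\le1/80$ and $\delta\le1/8$. Suppose that an estimator based on $T$ transitions has error at most $\varepsilon\Gamma$ with probability at least $1-\delta$, for every MRP in $\mathcal M(\mu,t,\tau)$ and every initial state. Then
$$T\ge c\Big(\frac{V_*}{\varepsilon^2}+t\Big)\log\frac1\delta,\qquad V_*=\tau+\min\Big\{t,\frac{\Gamma+\tau}\mu\Big\}.$$

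*Proof:* See Section VI. ■

Since $\min\{\tau/\mu,\tau+t\}\le V_*$, the hidden-state term in $V_{\mathrm{loc}}$ is unavoidable. If $t+\tau\ge\Gamma/\mu$, then $V_{\mathrm{loc}}\le2V_*$, so the local rule is minimax optimal up to logarithms. If also $\delta\le\mu$ and $\varepsilon\le V_*/t$, the choice $\kappa=1$ is optimal up to a universal constant. When $t+\tau<\Gamma/\mu$, we have $V_{\mathrm{loc}}\le2\Gamma/\mu$, so the hidden chain costs at most a constant factor in the bound. We do not claim optimality in that regime.

One might hope that a better deterministic schedule would match the local rule. Our last result rules this out.

*Theorem 3:* Let $\Gamma\ge100$, $t=1/\mu=200\lceil\Gamma\rceil^2$ and $\tau,T\ge1$. For every deterministic initialization and every deterministic sequence $\alpha_k\in[0,1/2]$, some MRP in $\mathcal M(\mu,t,\tau)$, started in stationarity, satisfies
$$\mathbf E\|\mathbf v_T-\mathbf v^*\|^2\ge c\,\Gamma^2\min\Big\{1,\frac{\sqrt\Gamma\,\tau}T\Big\}.$$

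*Proof:* See Section VII. ■

The sequence may depend on $T$ and on all parameters of the class. On the same class with $\tau\ge\Gamma^3$, the local rule with $\kappa=1$ has mean squared error at most $C\Gamma^2\tau\log\Gamma/T$. This follows by integrating (6) over $\delta$ and using that the error never exceeds $\Gamma$. For $T\ge\sqrt\Gamma\tau$, the gap is a factor of at least $c\sqrt\Gamma/\log\Gamma$.

## V. Proof of Theorem 1

The proof rests on a bound for a single time window $m\le k\le m'=m+\ell$. Let $\mathcal F_k$ be generated by $O_0,\dots,O_k$. For constants $\beta>0$ and $\bar\alpha\le1/8$, we require one of the following conditions on the window.

**(S1)** The step-sizes are deterministic, $\beta/\mu\le\alpha_k\le\bar\alpha$, and $\alpha_{k+1}\ge\gamma\alpha_k$.

**(S2)** We have $\bar\alpha=64\beta/\mu$ and $\alpha_k=1/\mathbf b_k(O_k)$, where $\mathbf b_k$ is $\mathcal F_k$-measurable and
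$$\frac{\pi(o)}{64\beta}\le\mathbf b_k(o)\le\frac{\pi(o)}\beta,\qquad\mathbf 0\le\mathbf b_{k+1}-\mathbf b_k\le(1-\gamma)\mathbf e_{O_{k+1}}.$$

In both cases $\beta/\pi(O_k)\le\alpha_k\le\bar\alpha$. Put
$$K=256/\mu+2\ell\bar\alpha/\Gamma,\qquad\Lambda=\log(K/\delta).$$

*Proposition 1:* Assume (S1) or (S2), and $\ell\ge\max\{32\Gamma/\beta,64t\Lambda\}$. With probability at least $1-5\delta$,
$$\|\mathbf v_{m'}-\mathbf v^*\|\le\tfrac14\|\mathbf v_m-\mathbf v^*\|+C\sqrt{\Lambda(\Gamma^2\bar\alpha+\Xi)}.$$
Here $\Xi=\Gamma\tau\bar\alpha$ under (S1), and $\Xi=\min\{\Gamma\tau\bar\alpha,\beta^2\ell(\tau+t)\}$ under (S2).

We first deduce Theorem 1. Let $\Theta=t+\Gamma/\mu$, and define windows backward from $T$ by
$$m_0=T,\qquad\ell_i=\lceil m_i/(4\kappa)\rceil,\qquad m_{i+1}=m_i-\ell_i.$$
Stop at the first index $i^*$ with $m_{i^*}<C_1\kappa\Theta(L+i^*)$, where $C_1$ is a large universal constant.

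Fix $i<i^*$ and write $m=m_{i+1}$. Then $\ell_i\le m_i/(2\kappa)$, so $m_i\le2m$. Choose
$$\beta=128\kappa\Gamma/m,\qquad\bar\alpha=64\beta/\mu,\qquad\delta_i=2^{-i}\delta/12.$$
We get $32\Gamma/\beta\le\ell_i\le128\Gamma/\beta$ and $K\le2^{15}/\mu$, so $\Lambda_i=\log(K/\delta_i)\le C(L+i)$. For large $C_1$, we also have $\bar\alpha\le1/8$, $\ell_i\ge64t\Lambda_i$ and $m\ge\Gamma$.

The global rule satisfies (S1) on this window. For the local rule, clip $N_k(o)$ to $[\pi(o)m/4,16\pi(o)m]$ and divide by $2^{11}\kappa\Gamma$ to define $\mathbf b_k(o)$. The resulting step-sizes satisfy (S2). By (3), they agree with the actual step-sizes throughout the window, except with probability $4|\mathcal O|e^{-m/(4t)}\le\delta_i$.

For both rules, $\Gamma^2\bar\alpha+\Xi\le C\Gamma^2\kappa V/m_i$. Apply Proposition 1 to every window, and use $\sum_i6\delta_i\le\delta$ and $m_i\ge2^{-i}T$. With probability at least $1-\delta$,
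$$\frac{\|\mathbf v_T-\mathbf v^*\|}\Gamma\le4^{-i^*}+C\sum_{i<i^*}4^{-i}\sqrt{\frac{\kappa V(L+i)}{2^{-i}T}}\le4^{-i^*}+C\sqrt{\frac{\kappa VL}T}.$$
Finally, $m_{i^*}\ge(1-1/(2\kappa))^{i^*}T\ge2^{-i^*/\kappa}T$ and $L+i^*\le2(\kappa+L)2^{i^*/\kappa}$. The stopping condition therefore gives $4^{-i^*}\le(2C_1\kappa(\kappa+L)\Theta/T)^\kappa$. This proves (6).

It remains to prove Proposition 1. Define the nonnegative substochastic matrices
$$\mathbf M_k=\mathbf I-\alpha_k\mathbf e_{O_k}(\mathbf e_{O_k}-\gamma\mathbf e_{O_{k+1}})^{\mathrm T},\qquad\boldsymbol\Phi_k=\mathbf M_{m'-1}\cdots\mathbf M_k,\qquad\boldsymbol\Phi_{m'}=\mathbf I,$$
and the weights $\mathbf w_k=\alpha_k\boldsymbol\Phi_{k+1}\mathbf e_{O_k}$. They satisfy
$$\mathbf w_k=\Gamma(\boldsymbol\Phi_{k+1}-\boldsymbol\Phi_k)\mathbf 1,\qquad\mathbf 0\le\mathbf w_k\le\bar\alpha\mathbf 1,\qquad\sum_{k=m}^{m'-1}\mathbf w_k\le\Gamma\mathbf 1.\tag{8}$$
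Let $\mathbf u_k$ follow (5) with rewards $\mathbf r(O_k)$, starting from $\mathbf u_m=\mathbf v^*$. By linearity,
$$\mathbf v_{m'}-\mathbf v^*=(\mathbf u_{m'}-\mathbf v^*)+\boldsymbol\Phi_m(\mathbf v_m-\mathbf v^*)+\boldsymbol\psi,\qquad\boldsymbol\psi=\sum_{k=m}^{m'-1}\mathbf w_k\big(R_k-\mathbf r(O_k)\big).\tag{9}$$
Subsection V-A proves one inequality, and Subsections V-B to V-D use it to bound these three terms. At time $k$ we abbreviate $x=O_k$ and $y=O_{k+1}$.

### A. An Exponential Potential

*Lemma 2:* Assume (S1) or (S2). Let $Y_m,\dots,Y_{m'}$ be random functions on $\mathcal O$ with $\mathbf Ee^{Y_m(o)}\le2$ for all $o$. Suppose that for $m\le k<m'$:

a) $Y_k(x)$ is $\mathcal F_k$-measurable, and $Y_{k+1}(o)=Y_k(o)$ for $o\ne x$.

b) $Y_{k+1}(x)\le(1-\alpha_k)Y_k(x)+\alpha_k\gamma Y_{k+1}(y)+\zeta_k$ for some random variable $\zeta_k$.

c) $\mathbf E[e^{2\zeta_k}\mid\mathcal F_k]\le1$.

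Then $\mathbf E\max_oe^{Y_{m'}(o)}\le K$. In particular, $\max_oY_{m'}(o)\le\Lambda$ with probability at least $1-\delta$.

Both $\zeta_k$ and the values $Y_k(o)$ for $o\ne x$ may depend on the future of the trajectory. We use this freedom in Lemmas 4 and 5.

*Proof:* Set $a_k=\alpha_k$ and $\mathbf b_k=\mathbf 1$ under (S1), and set $a_k=1$ under (S2). In both cases $\alpha_k=a_k/\mathbf b_k(x)$, the vector $\mathbf b_{k+1}-\mathbf b_k$ vanishes off $y$, and
$$\mathbf b_{k+1}(y)-\mathbf b_k(y)-a_{k+1}\le-\gamma a_k.\tag{10}$$
Let $f_k=e^{Y_k}$, and define
$$\Pi_k=\sum_o\mathbf b_k(o)f_k(o)-a_kf_k(O_k).$$
Apply convexity of the exponential to b), with weights $1-\alpha_k$, $\alpha_k\gamma$ and $\alpha_k(1-\gamma)$. After multiplying by $\mathbf b_k(x)$, we get
$$\mathbf b_k(x)f_{k+1}(x)\le(\mathbf b_k(x)-a_k)f_k(x)e^{\zeta_k/(1-\alpha_k)}+\gamma a_kf_{k+1}(y)+a_k/\Gamma.$$
Together with (10), this gives
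$$\begin{aligned}\Pi_{k+1}&\le\sum_o\mathbf b_k(o)f_{k+1}(o)-\gamma a_kf_{k+1}(y)\\&\le\sum_{o\ne x}\mathbf b_k(o)f_k(o)+(\mathbf b_k(x)-a_k)f_k(x)e^{\zeta_k/(1-\alpha_k)}+a_k/\Gamma.\end{aligned}$$
Since $1/(1-\alpha_k)\le2$, condition c) and Jensen's inequality give $\mathbf E[e^{\zeta_k/(1-\alpha_k)}\mid\mathcal F_k]\le1$. The coefficient of this exponential is nonnegative and $\mathcal F_k$-measurable. Hence $\mathbf E\Pi_{k+1}\le\mathbf E\Pi_k+a_k/\Gamma$.

We also have $\Pi_{m'}\ge\frac12\sum_o\mathbf b_{m'}(o)f_{m'}(o)$. Thus $\mathbf E\max_of_{m'}(o)$ is at most $2(2|\mathcal O|+\ell\bar\alpha/\Gamma)$ under (S1), and at most $2\bar\alpha(2/\beta+\ell/\Gamma)$ under (S2). Neither exceeds $K$. ■

The following observation helps verify b). Let $\mathbf u_k\in[0,\Gamma]^{\mathcal O}$ follow (5) with any rewards $\rho_k\in[0,1]$. If $y\ne x$, the entry at $y$ is unchanged. If $y=x$, it decreases by at most $\alpha_k(1-\gamma)\Gamma\le\bar\alpha$. Therefore
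$$\mathbf u_{k+1}(x)\le(1-\alpha_k)\mathbf u_k(x)+\alpha_k\big(\rho_k+\bar\alpha+\gamma\mathbf u_{k+1}(y)\big).\tag{11}$$

### B. The Transition Noise

*Lemma 3:* With probability at least $1-2\delta$, the first term of (9) satisfies $\|\mathbf u_{m'}-\mathbf v^*\|\le5\Gamma\sqrt{\bar\alpha\Lambda}$.

*Proof:* The claim is trivial if $\bar\alpha\Lambda>1$. Otherwise let $\lambda=\sqrt{\bar\alpha\Lambda}/\Gamma\le1/\Gamma$, and define
$$U(o)=\mathbf v^*(o)-\lambda\mathbf v^*(o)^2+2\lambda\Gamma^2+\Gamma\bar\alpha,\qquad g_k=\mathbf r(x)+\bar\alpha+\gamma U(y)-U(x).$$
Let $\nu=\mathrm{Var}(\mathbf v^*(y)\mid\mathcal F_k)$. The Bellman equation $\gamma\mathbf P\mathbf v^*=\mathbf v^*-\mathbf r$ implies
$$\gamma\,\mathbf E[\mathbf v^*(y)^2\mid\mathcal F_k]\ge\gamma\nu+(\mathbf v^*(x)-\mathbf r(x))^2\ge\gamma\nu+\mathbf v^*(x)^2-2\Gamma.$$
Consequently, $\mathbf E[g_k\mid\mathcal F_k]\le-\lambda\gamma\nu$.

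The map $z\mapsto z-\lambda z^2$ is 1-Lipschitz on $[0,\Gamma]$. So $g_k$ has conditional variance at most $\gamma^2\nu$ and lies within $\Gamma$ of its conditional mean. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbf E[e^{\lambda g_k}\mid\mathcal F_k]\le e^{-\lambda^2\gamma\nu+\lambda^2\gamma^2\nu}\le1.$$

Apply Lemma 2 with
$$Y_k(o)=\frac\lambda{2\bar\alpha}\big(\mathbf u_k(o)-U(o)\big),\qquad\zeta_k=\frac{\lambda\alpha_k}{2\bar\alpha}g_k.$$
Here $Y_m\le0$, condition b) follows from (11), and c) follows from Jensen's inequality. With probability at least $1-\delta$, for all $o$,
$$\mathbf u_{m'}(o)-\mathbf v^*(o)\le2\lambda\Gamma^2+\Gamma\bar\alpha+2\bar\alpha\Lambda/\lambda\le5\Gamma\sqrt{\bar\alpha\Lambda}.$$
For the other side, replace $\mathbf r,\mathbf u_k,\mathbf v^*$ by $\mathbf 1-\mathbf r,\ \Gamma\mathbf 1-\mathbf u_k,\ \Gamma\mathbf 1-\mathbf v^*$. ■

### C. The Initial Error

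Define the waiting times and return times
$$D_k(o)=\min\{j\ge0:O_{k+j}=o\},\qquad\Delta_k=1+D_{k+1}(O_k).$$
Then $D_k(x)=D_{k+1}(y)=0$, and $D_{k+1}(o)=D_k(o)-1$ for $o\ne x$. Given $\mathcal F_k$, the variable $\Delta_k$ has the law of the return time to $x$.

*Lemma 4:* With probability at least $1-\delta$, $\|\boldsymbol\Phi_m\|\le1/4$.

*Proof:* Let $\mathbf z_m=\mathbf 0$ and $\mathbf z_{k+1}=\mathbf M_k\mathbf z_k+\mathbf 1$. Then $\mathbf 0\le\mathbf z_k\le\ell\mathbf 1$. By (8), $\boldsymbol\Phi_k\mathbf 1$ is nondecreasing in $k$, so
$$\mathbf z_{m'}=\sum_{k=m+1}^{m'}\boldsymbol\Phi_k\mathbf 1\ge\ell\,\boldsymbol\Phi_m\mathbf 1.$$
Put $B=2\Gamma/\beta+\bar\alpha\ell$, and define
$$Y_k(o)=\frac{\mathbf z_k(o)+D_k(o)-B}{4t},\qquad\zeta_k=\frac{\Delta_k-2\alpha_k/\beta}{4t}.$$
Condition a) of Lemma 2 holds because, off $x$, the entries of $\mathbf z_k$ increase by one while those of $D_k$ decrease by one. Condition b) follows from
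$$\mathbf z_{k+1}(x)+D_{k+1}(x)=(1-\alpha_k)\mathbf z_k(x)+\alpha_k\gamma\mathbf z_k(y)+\Delta_k$$
and $\mathbf z_k(y)\le\mathbf z_{k+1}(y)+\bar\alpha\ell/\Gamma$. By (1), we have $\mathbf Ee^{Y_m(o)}\le2$ and
$$\mathbf E[e^{2\zeta_k}\mid\mathcal F_k]\le\exp\Big(\frac1{t\pi(x)}-\frac{\alpha_k}{t\beta}\Big)\le1.$$
So, with probability at least $1-\delta$,
$$\|\boldsymbol\Phi_m\|\le\frac{B+4t\Lambda}\ell\le\frac1{16}+\frac18+\frac1{16}.\qquad■$$

### D. The Hidden Noise

Split $[m,m')$ into $Q=\lceil\ell/s\rceil$ consecutive blocks $\mathcal B_i$ of length $s$, the last possibly shorter. Let $W_i(o)=\sum_{k\in\mathcal B_i}\mathbf w_k(o)$. The hidden noise averages out well when these masses are spread over many blocks. We show that local step-sizes force this.

*Lemma 5:* Assume (S2) and $s\ge t$. With probability at least $1-\delta$, for every $o$ and every $1\le j\le Q$, the $j$ largest masses $W_i(o)$ sum to at most
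$$\Gamma\bar\alpha+512\beta s\big(\Lambda+4j\log(eQ/j)\big).$$

*Proof:* Fix a union $\mathcal J$ of $j$ blocks. Let $\mathbf u'_k$ follow (5) with rewards $1_{\{k\in\mathcal J\}}$, starting from $\mathbf u'_m=\mathbf 0$. Then $\mathbf u'_{m'}=\sum_{k\in\mathcal J}\mathbf w_k$.

Let $F(k)$ count the integers below $k$ in $\mathcal J+\{0,\dots,s-1\}$. This function is nondecreasing, with $0\le F\le2sj$. Hence
$$\begin{aligned}F(k+\Delta_k)-(1-\alpha_k)F(k)-\alpha_k\gamma F(k+1)&\ge(1-\alpha_k)\big(F(k+\Delta_k)-F(k)\big)\\&\ge\tfrac12\,1_{\{k\in\mathcal J\}}\min\{\Delta_k,s\}.\end{aligned}$$
Together with (11), this verifies a) and b) of Lemma 2 for
$$Y_k(o)=\frac{\mathbf u'_k(o)-\Gamma\bar\alpha}{512\beta s}-\frac{F(k+D_k(o))}s,\qquad\zeta_k=1_{\{k\in\mathcal J\}}\Big(\frac{\alpha_k}{512\beta s}-\frac{\min\{\Delta_k,s\}}{2s}\Big).$$
Condition c) follows from (2) and $\alpha_k\le64\beta/\pi(x)$. Also $Y_m\le0$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,
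$$\max_o\sum_{k\in\mathcal J}\mathbf w_k(o)\le\Gamma\bar\alpha+512\beta s\big(2j+\log(K/\delta')\big).$$
Take $\delta'=\delta2^{-j}/\binom Qj$, use $\binom Qj\le(eQ/j)^j$, and apply a union bound over $j$ and $\mathcal J$. ■

*Lemma 6:* With probability at least $1-2\delta$, $\|\boldsymbol\psi\|\le C(\Gamma\bar\alpha+\sqrt{\Lambda\Xi})$.

*Proof:* Condition on the whole observable trajectory. The weights become constants, and the law of the hidden chain is unchanged. We begin with a standard block martingale argument (cf. [16]).

Fix $o$ and $s\ge\tau$. Write $W_i=W_i(o)$, and let $\psi_i$ be the contribution of $\mathcal B_i$ to $\boldsymbol\psi(o)$. Let $\mathcal G_i$ be generated by the hidden states up to the end of block $i$, with $\mathcal G_0$ trivial. By (4),
$$|\mathbf E[\psi_j\mid\mathcal G_i]|\le2^{i+1-j}W_j\qquad(j\ge i).$$
The martingale $\mathbf E[\boldsymbol\psi(o)\mid\mathcal G_i]$ therefore starts within $2\|W\|_2$ of zero. Its increments are bounded by $c_i=3\sum_{j\ge i}2^{i-j}W_j$, and $(\sum_ic_i^2)^{1/2}\le6\|W\|_2$. By Azuma's inequality, except with probability $2e^{-\Lambda}\le\delta/|\mathcal O|$,
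$$|\boldsymbol\psi(o)|\le11\sqrt\Lambda\,\|W\|_2.\tag{12}$$
The same bound holds if we first delete a set of blocks chosen from the observable trajectory.

With $s=\tau$, (8) gives $\|W\|_2^2\le\Gamma\tau\bar\alpha$. A union bound over $o$ proves the lemma when $\Xi=\Gamma\tau\bar\alpha$.

Otherwise (S2) holds and $\Xi=\beta^2\ell s$ with $s=\tau+t$. If $\ell\le s\Lambda$, then $\|\boldsymbol\psi\|\le\Gamma\le\beta\ell\le\sqrt{\Lambda\Xi}$. If $\ell>s\Lambda$, then $j_0=\lceil\Lambda\rceil\le Q\le2\ell/s$, and we work on the event of Lemma 5.

Since $\log(ez)\le2\sqrt z$ for $z\ge1$, the $j_0$ heaviest blocks contribute at most $\Gamma\bar\alpha+C\beta s\sqrt{Q\Lambda}$ to $|\boldsymbol\psi(o)|$. For $j>j_0$, the $j$-th largest mass is at most $\Gamma\bar\alpha/j+C\beta s\log(eQ/j)$. We have
$$\sum_{j>j_0}j^{-2}\le\frac1\Lambda,\qquad\sum_{j\le Q}\log^2\frac{eQ}j\le Q\int_0^1\log^2\frac ez\,dz=5Q.$$
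So the remaining masses have Euclidean norm at most $\Gamma\bar\alpha/\sqrt\Lambda+C\beta s\sqrt Q$. Applying (12) to them gives
$$|\boldsymbol\psi(o)|\le C\big(\Gamma\bar\alpha+\beta s\sqrt{Q\Lambda}\big)\le C\big(\Gamma\bar\alpha+\sqrt{\Lambda\Xi}\big).$$
A union bound over $o$ finishes the proof. ■

Inserting Lemmas 3, 4 and 6 into (9) proves Proposition 1, and hence Theorem 1. ■

## VI. Proof of Theorem 2

We compare pairs of MRPs whose values differ by more than $2\varepsilon\Gamma$. The estimator distinguishes such a pair with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality, the divergence between the two data laws is then at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

All instances have $\mathcal O=\{0,1\}$, $O_0=0$, $\mathbf P(0,1)=p$ and $\mathbf P(1,0)=q$. If $\mathbf r=\theta\mathbf e_1$, the Bellman equation gives
$$\mathbf v^*(1)=\frac{\theta\Gamma}{1+z},\qquad z=\frac{\gamma q}{1-\gamma+\gamma p}.\tag{13}$$

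### A. The Term $t$

Take $p=q=1/t$, and compare the rewards $0$ and $1_{\{o=1\}}$. By (13), the values differ by at least $\Gamma/2$. The data coincide if state 1 is never visited, which has probability $(1-1/t)^T\ge4^{-T/t}$. Thus $4^{-T/t}\le2\delta$, and $T\ge ct\log(1/\delta)$. A bound of this kind also appears in [10].

### B. The Term $\min\{t,(\Gamma+\tau)/\mu\}$

Choose
$$\frac1p=\min\Big\{t,\frac{\Gamma+\tau}{3\mu}\Big\},\qquad q=\max\Big\{p,\frac1{\Gamma+\tau}\Big\}.$$
Then $p\le q\le1/3$, $z\le1$, and $\mathbf{Pr}[O_k=1]\le p/q$ for all $k$. The chain satisfies Assumption 2a), even if $q$ is replaced by any $q'\in[q,2q]$. Indeed, both stationary probabilities are at least $p/(3q)\ge\mu$, and all expected hitting and return times are at most $1/p\le t$.

Suppose first that $\tau\le\Gamma$. Then $1-\gamma+\gamma p\le3q$, so $z\ge1/6$. Use the reward $1_{\{o=1\}}$, and compare $q$ with $q'=(1+80\varepsilon)q$. By (13), the values differ by at least $80\varepsilon\Gamma/36>2\varepsilon\Gamma$. The divergence is at most
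$$T\,\frac pq\,\frac{(q'-q)^2}{q'(1-q')}\le CTp\varepsilon^2.$$

Now suppose that $\tau>\Gamma$. Let $H_0=0$. At each step, with probability $1/\tau$, redraw the hidden state from the Bernoulli$(\theta)$ distribution. Assumption 2b) holds because $(1-1/\tau)^\tau\le1/2$. Use $\mathbf R(o,h)=h1_{\{o=1\}}$, and compare $\theta=1/2$ with $\theta=1/2+5\varepsilon$. The values differ by at least $5\varepsilon\Gamma/2$.

Revealing the redraw times can only increase the divergence. Given these times and the observable trajectory, each distinct draw that is seen contributes at most $C\varepsilon^2$. A draw is first seen at time $k$ only if $O_k=1$ and either $O_{k-1}=0$ or a redraw occurs at $k$. The expected number of draws seen is thus at most $T(p+p/(q\tau))\le3Tp$. The divergence is again at most $CTp\varepsilon^2$.

In both cases, $T\ge c\log(1/\delta)/(p\varepsilon^2)$.

### C. The Term $\tau$

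For any $\tau$, use the same two hidden chains with $\mathbf R(o,h)=h$. Now $\mathbf v^*=\theta\Gamma\mathbf 1$, and the expected number of draws is at most $T/\tau$. Hence $T\ge c\tau\log(1/\delta)/\varepsilon^2$. Averaging the three lower bounds proves Theorem 2. ■

## VII. Proof of Theorem 3

We construct a chain on which the weights $\mathbf w_k$ concentrate in a short time interval, whatever the schedule.

Let $d=\lceil\Gamma\rceil$, $p=1/(100d^2)$ and $\mathcal O=\{0,\dots,d\}$. From state $0$, the chain moves to $d$ with probability $p$ and otherwise stays. From $i\ge1$, it moves to $i-1$. Then $\pi(i)=p/(1+dp)\ge\mu$ for $i\ge1$, and all expected hitting times are at most $1/p+2d\le t$.

Extend the stationary chain to negative times, and set $\alpha_k=1/2$ for $k<0$. Generate the chain backward from $O_{T+d}\sim\pi$ using independent Bernoulli$(p)$ marks $B_k$. If $O_{k+1}=0$, then $O_k=B_k$. Otherwise, $O_k=O_{k+1}+1$ modulo $d+1$. In particular, for $1\le i\le d$,
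$$O_k=i\iff O_{k+i}=0\ \text{ and }\ B_{k+i-1}=1.\tag{14}$$

Let $X_k$ be independent Bernoulli$(\alpha_k)$ coins. A particle starts at $Z_T=j$ and moves backward in time. It *fires* at time $k$ if $Z_{k+1}=O_k$ and $X_k=1$, in which case $Z_k=O_{k+1}$. Otherwise $Z_k=Z_{k+1}$.

Let $\chi$ be the time of its $G$-th firing, where $G$ is independent with $\mathbf{Pr}[G>i]=\gamma^i$. Given the observable trajectory, the particle killed at time $\chi$ has transition matrices $\mathbf M_k$. Defining the weights on the window $[0,T]$, we get
$$\mathbf E\,\mathbf w_k(j)=\Gamma\,\mathbf{Pr}[\chi=k],\qquad\mathbf E(\boldsymbol\Phi_0\mathbf 1)(j)=\mathbf{Pr}[\chi<0].\tag{15}$$

### A. Concentration of the Weights

Put $s_k=p\sum_{i=k}^{T-1}\alpha_i$, and define the intervals $\mathcal I_j=\{k:|s_k-j|<5\sqrt d\}$.

*Lemma 7:* If the particle starts at $j$ with $10\sqrt d\le j\le d$, then $\mathbf{Pr}[\chi\in\mathcal I_j]\ge1/16$.

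*Proof:* Define an auxiliary process by $\tilde Z_T=j$ and
$$\tilde Z_k=\tilde Z_{k+1}-X_kB_{k+\tilde Z_{k+1}-1}.$$
The indices of the marks it reads strictly decrease, so its decrements are independent Bernoulli$(p\alpha_k)$ variables. Thus $j-\tilde Z_k$ has mean $s_k$ and variance at most $s_k$.

Let $k'$ be the smallest time with $s_{k'}\le j-4\sqrt d$, and let $k''$ be the largest time with $s_{k''}\ge j+4\sqrt d$. Then $s_{k'}\le d$ and $s_{k''}\le2d$. By Chebyshev's inequality, $\tilde Z$ first reaches $0$ at a time in $[k'',k')$ with probability at least $1-1/16-1/8$.

By (14), $Z$ and $\tilde Z$ agree until they reach $0$, unless $\tilde Z$ decreases from some $i\ge1$ at a time $k$ with $O_{k+i}\ne0$. The event $\{\tilde Z_{k+1}=i,\ O_{k+i}\ne0\}$ is independent of $(X_k,B_{k+i-1})$. A discrepancy at time $k$ therefore has probability at most
$$p\alpha_k\,\mathbf{Pr}[O_{k+i}\ne0\text{ for some }1\le i\le d]\le p\alpha_k\cdot2dp.$$
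Summing over $k\ge k''$ gives at most $4d^2p=0.04$. So, with probability at least $3/4$, the time $A$ of the $j$-th firing satisfies $|s_A-j|\le4\sqrt d+p$.

Condition on the backward history up to $A$. We have $Z_A=0$ and $O_A=1$, so the next possible firing is at time $A-d$. With probability at least $1/2$, the coin there is zero. Let $k_1>\dots>k_d$ be the next $d$ times with $X_k=1$.

By optional stopping, $\mathbf E[s_{k_d}-s_A]\le2dp$. Hence $s_{k_d}-s_A\le1$ except with probability $2dp$. Moreover, except with probability $d(d+1)p$, no mark below $A-d$ equals one in any of the intervals $[k_i,k_i+d]$. In that case $O_{k_i}=O_{k_i+1}=0$ for all $i$, and the particle fires at each $k_i$.

Thus firings $j+1,\dots,j+d$ all occur in $\mathcal I_j$ with probability at least $\frac34\cdot\frac12\cdot0.98\ge\frac13$. Since $\gamma^d\in[1/4,1/2]$, we have $\mathbf{Pr}[j<G\le j+d]\ge\gamma^d(1-\gamma^d)\ge3/16$. Multiplying these bounds proves the lemma. ■

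### B. The Resulting Error

Consider the positive multiples $j\le d$ of $\lceil10\sqrt d\rceil$. There are at least $\sqrt d/22$ of them, and their intervals $\mathcal I_j$ are disjoint. Choose $j$ so that $\mathcal I=\mathcal I_j\cap[0,T)$ has at most $22T/\sqrt d$ points.

Suppose that $\mathbf{Pr}[\chi<0]\ge1/32$, and compare the constant rewards $0$ and $1$. By (15), their mean errors at state $j$ differ by at least $\Gamma/32$. One of them therefore has mean squared error at least $(\Gamma/64)^2$.

Otherwise, Lemma 7 gives $\mathbf{Pr}[\chi\in\mathcal I]\ge1/32$. Take $\mathbf R(o,h)=h$ and the stationary hidden chain of Section VI with $\theta=1/2$. By (15), the mean of $\mathbf v_T(j)$ given the hidden trajectory is a constant plus $\Gamma\sum_{0\le k<T}\mathbf{Pr}[\chi=k]H_k$.

The covariances $\mathrm{Cov}(H_k,H_l)=\frac14(1-1/\tau)^{|k-l|}$ are nonnegative, and they are at least $1/8$ when $|k-l|\le\tau/2$. Split $\mathcal I$ into at most $1+2|\mathcal I|/\tau$ blocks of diameter at most $\tau/2$. The law of total variance and the Cauchy–Schwarz inequality give
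$$\mathbf E\|\mathbf v_T-\mathbf v^*\|^2\ge\mathrm{Var}\,\mathbf v_T(j)\ge\frac{\Gamma^2}8\cdot\frac{\mathbf{Pr}[\chi\in\mathcal I]^2}{1+2|\mathcal I|/\tau}\ge c\,\Gamma^2\min\Big\{1,\frac{\sqrt\Gamma\,\tau}T\Big\}.\qquad■$$

## VIII. Conclusion

An independent hidden chain contributes a term of order $\min\{\tau/\mu,\tau+t\}/\varepsilon^2$ to the sample complexity of value estimation. TD learning with visit-count step-sizes attains this term, and no estimator can avoid it. Deterministic step-sizes, which suffice for convergence, can be polynomially slower because they concentrate the estimate on a short stretch of the hidden trajectory. Two questions remain open here: the exact minimax rate when $t+\tau<\Gamma/\mu$, and the extension to hidden chains that also affect the transitions.

## References

[1] M. Amiri and S. Magnússon, "On the convergence of TD-learning on Markov reward processes with hidden states," in *European Control Conference*, 2024.

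[2] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, 1988.

[3] S. P. Singh, T. Jaakkola, and M. I. Jordan, "Learning without state-estimation in partially observable Markovian decision processes," in *International Conference on Machine Learning*, 1994.

[4] A. D. Kara and S. Yüksel, "Q-learning for stochastic control under general information structures and non-Markovian environments," arXiv:2311.00123, 2023.

[5] M. Amiri and S. Magnússon, "Reinforcement learning in switching non-stationary Markov decision processes: Algorithms and convergence analysis," arXiv:2503.18607, 2025.

[6] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," in *Conference on Learning Theory*, 2019.

[7] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett, "Optimal and instance-dependent guarantees for Markovian linear stochastic approximation," *Mathematical Statistics and Learning*, 2024.

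[8] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, "Is Q-learning minimax optimal? A tight sample complexity analysis," *Operations Research*, 2024.

[9] Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, and Y. Yan, "Statistical foundations of reinforcement learning: A non-asymptotic perspective," arXiv:2610.41903, 2026.

[10] Y. Peng, "Near-minimax-optimal rates for asynchronous TD learning with Markovian data," arXiv:2609.38880, 2026.

[11] R. E. Schapire and M. K. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Machine Learning*, vol. 22, 1996.

[12] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013.

[13] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, "Is Q-learning provably efficient?," in *Advances in Neural Information Processing Systems*, 2018.

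[14] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, American Mathematical Society, 2017.

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[16] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electronic Journal of Probability*, vol. 20, 2015.
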